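# Data Overlap Determines the Cost of Multi-Model Federated Learning: Optimal Client Sampling from Loss Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-model federated learning (MMFL), several models compete for the limited uploads of the same clients. Zhang et al. proposed assigning clients to models from their reported losses and reusing stale updates. Their analysis leaves open how close this can come to full participation, and whether the losses are needed. We answer both questions.

Each client–model pair has a *footprint*, determined by the χ²-divergence between the client's data and the pooled data. Comparing the footprints with the upload capacities gives one number, the *load* $\rho$. Our loss-based method obeys every capacity in every round and does not need to know the footprints. It finds an $\varepsilon$-stationary point in $\tilde O(\rho L\Delta/\varepsilon^2)$ rounds. For strongly convex losses it needs $\tilde O(\rho\sqrt\kappa)$ rounds and logarithmically many full passes. We prove lower bounds that match up to logarithms.

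When the divergences are bounded, the number of uploads for nonconvex training is therefore independent of the number of clients. We also give instances on which every sampler without individual loss reports needs $\Omega(\varepsilon^{-3})$ rounds, while ours needs $\tilde O(\varepsilon^{-2})$.

## 1 Introduction

Federated learning (FL) trains a model on data that stays with $N$ clients. The same clients often serve $S$ different models, but in one round client $i$ can upload only $B_i$ updates and the server can receive only $m$. The server must decide who trains which model.

Zhang et al. [1] made this decision with two tools. Their MMFL-LVR collects a loss value from every client and converts these values into sampling probabilities that respect the capacities. Their MMFL-StaleVR projects each client's update onto a stale update and samples only the remainder. In their experiments, the combination comes close to full participation, in which every client trains every model in every round.

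Worst-case theory does not explain this. To match the round complexity of full participation, variance-reduced methods use about $\sqrt N$ uploads per model per round, and this is optimal [9–13]. But in the instances behind the classical lower bounds, different clients have essentially unrelated objectives. Typical heterogeneity is milder: in the image experiments of [1], each client holds 30% of the labels. We show that, with loss reports, **the cost of training is governed by how much the clients' distributions overlap**.

### 1.1 Research Challenges

**Overlap does not make clients similar.** A constant χ²-divergence allows client gradients and Hessians to differ by constant factors. The average of $k$ independent samples still has variance of order $1/k$. We need variance of order $1/k^2$.

**Unknown importance under coupled capacities.** The server does not know who holds rare data. Each upload spent on finding out is unavailable to the other models.

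**Staleness under momentum.** A reused estimate repeats its error for many steps, and accelerated methods accumulate such errors.

### 1.2 Our Contributions

1. We determine the **round complexity of MMFL** up to logarithms, for every footprint profile and all capacities, once the accuracy or condition number is large enough (Sections 3 and 6.1).
2. We construct an **unbiased loss-based estimator** whose variance decays quadratically in the number of rounds spent. It learns the allocation of clients to models in doubly logarithmically many stages (Section 4).
3. We reuse stale estimates on a binary tree and give an **accelerated method** that tolerates the resulting errors (Section 5).
4. We prove that **individual loss reports are necessary**, even for a server that is given the exact global loss (Section 6.2).

For one model, the numbers of uploads compare as follows. Here $K$ is of order $L\Delta/\varepsilon^2$, and $\bar\chi^2\le N-1$ is the average divergence of a client from the pooled data.

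| Setting | Previous optimal bound | This paper |
|---|---|---|
| Nonconvex | $O(N+\sqrt N\,K)$ [9, 10] | $\tilde O(\sqrt{1+\bar\chi^2}\,K)$ |
| Strongly convex | $\tilde O(N+\sqrt{N\kappa})$ [11] | $\tilde O(N+\sqrt{(1+\bar\chi^2)\kappa})$ |

Section 7 concludes. Complete proofs are in Section 8.

## 2 Related Work

**Multi-Model Learning and Client Sampling.** Early analyses of MMFL assign clients to models at random or in rotation [2]. Zhang et al. [1] extended the variance-minimizing sampler of Chen et al. [3] to heterogeneous capacities and loss-based scores. We use their allocation program and the form of their aggregation rule, which builds on FedVARP and FedStale [4, 5]. Cho et al. [6] select clients with large losses. FedCor [7] uses correlations between loss changes to avoid redundant clients, and Xu et al. [8] use determinantal selection. These works do not determine the optimal number of rounds.

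**Finite-Sum Complexity.** The bounds in the middle column of the table are tight without an overlap assumption [9, 10, 12], including for individually smooth nonconvex components [13]. Hessian similarity gives better rates when the Hessians are close [14], which a constant χ²-divergence does not imply.

**Techniques.** Sampling according to the residual outside a growing span is due to Deshpande et al. [15]. Treating a subspace exactly and sampling its complement is the idea of Hutch++ [16]. Thinning also beats the Monte Carlo rate [17], but it inspects the vectors being summarized, which our server cannot do.

Nested and tree-structured gradient estimators appear in [18, 19]. Our accelerated method combines the primal–dual view of Lan and Zhou [20] with the mixture of proximal terms of Zhang and Jaillet [21]. The lower bounds use hidden chains [22, 23], direct sums [9, 12], and randomly placed links [24]. We prove the versions we need, because our server also observes every client's loss.

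## 3 System Model

### 3.1 Problem Formulation

A *task* is a pair $a=(i,s)$ such that client $i$ has data for model $s$. Let $\mathcal T$ be the set of tasks. Task $a$ has a data distribution $P_a$ and a weight $d_a>0$, with $\sum_i d_{i,s}=1$. Writing $w=(w_1,\dots,w_S)$, the objective is

$$F(w)=\sum_{a\in\mathcal T}\varphi_a(w),\qquad \varphi_{i,s}(w)=d_{i,s}\,\mathbb E_{\xi\sim P_{i,s}}\,\ell_s(w_s;\xi).$$

The pooled distribution of model $s$ is $P_s=\sum_i d_{i,s}P_{i,s}$. We assume that sample gradients are square integrable and that differentiation commutes with expectation.

### 3.2 MMFL Training Procedure

Each round has two steps.

**Loss reports.** The server broadcasts at most $Q$ probe points, each for one model. Every client with data for that model returns its loss at the point.

**Uploads.** The server requests gradients $\nabla\varphi_a$ at points of its choice. It may request at most $B_i$ from client $i$ and at most $m$ in total. Both limits are positive integers.

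Our algorithms use $Q=2m+10S$. When $m=O(S)$, this averages to a constant number of loss reports per model from each client, compared with one in MMFL-LVR. Our lower bounds allow any finite $Q$.

### 3.3 Convergence Analysis

**Definition 1 (Footprint and load).** The footprints and the load are

$$u_{i,s}=d_{i,s}\sqrt{1+\chi^2(P_{i,s}\,\|\,P_s)},\qquad 
\rho=\max\Big\{1,\ \frac1m\sum_{a}u_a,\ \max_i\frac1{B_i}\sum_s u_{i,s}\Big\}.$$

Let $\rho_0$ be the same maximum with every $u_a$ replaced by $1$. Collecting all gradients once takes $\lceil\rho_0\rceil$ rounds.

The function $\pi_a=d_a\,dP_a/dP_s$ is the share of a data point that belongs to task $a$. It takes values in $[0,1]$, and $u_a=\|\pi_a\|_{L^2(P_s)}$. Thus $d_a\le u_a\le\sqrt{d_a}$. The two extremes correspond to identical and to disjoint distributions. With $\bar\chi_s^2=\sum_i d_{i,s}\chi^2(P_{i,s}\|P_s)$,

$$\sum_i u_{i,s}^2\le 1\le\sum_i u_{i,s}\le\sqrt{1+\bar\chi_s^2}.$$

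Throughout, the initial point satisfies $F(w^0)-\inf F\le\Delta$. The server knows $\Delta$, the constants in the assumption being used, and $\rho$. Any upper bound on $\rho$ may be used in its place.

**Assumption 1 (Mean-square smoothness).** For all $s$, $w_s$ and $w_s'$,
$$\mathbb E_{P_s}\|\nabla\ell_s(w_s;\xi)-\nabla\ell_s(w_s';\xi)\|^2\le L^2\|w_s-w'_s\|^2.$$
At the initial point, $\sum_s\mathbb E_{P_s}\|\nabla\ell_s(w_s^0;\xi)\|^2\le\sigma^2$.

**Assumption 2 (Strong convexity).** Each $\ell_s(\cdot;\xi)$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.

**Theorem 1 (Nonconvex convergence).** *Let Assumption 1 hold and set $K=\max\{2,L\Delta/\varepsilon^2,\sigma/\varepsilon\}$. MMFL-TreeVR (Section 5) returns $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon$. Its expected number of rounds is*
$$O\Big(K\big(\rho\log^{3/2}K+\log 2m\big)\log\log(8\rho Km)\Big)=\tilde O(\rho K).$$

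**Theorem 2 (Accelerated convergence).** *Let Assumption 2 hold and let $\varepsilon\le\Delta$. MMFL-TreeVRA (Section 5) returns $\hat w$ with $\mathbb EF(\hat w)-\min F\le\varepsilon$. Its expected number of rounds is*
$$O\Big(\Big[\rho_0+\sqrt\kappa\,\log\kappa\,\big(\rho\log^2\kappa+\log2m\big)\log\log(8\rho\kappa m)\Big]\log\frac{2\Delta}\varepsilon\Big)=\tilde O(\rho_0+\rho\sqrt\kappa).$$

**Interpretation.** Full participation needs about $K$ or $\sqrt\kappa$ rounds, so $\rho$ is the slowdown caused by the capacities.

Suppose all clients have equal weights for all models, and $1+\chi^2(P_{i,s}\|P_s)\le\Gamma$. Then
$$\rho\le\max\Big\{1,\ \frac{S\sqrt\Gamma}{\min(m,N)}\Big\},$$
even if every $B_i=1$. Up to logarithms, $\min(m,N)/\sqrt\Gamma$ nonconvex models can therefore be trained within the round bound of a single model under full participation. For example, if each client's distribution is $P_s$ conditioned on labels of total probability $0.3$, then $\Gamma=10/3$ for every $N$.

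**Remark 1 (Factorization).** Define $G_s(w)\pi=\mathbb E_{P_s}[\pi(\xi)\nabla\ell_s(w_s;\xi)]$, and let $G(w)$ be the block-diagonal operator with these blocks. In the Hilbert–Schmidt norm,

$$\nabla\varphi_a(w)=G(w)\pi_a,\qquad \|G(w)-G(w')\|^2=\sum_s\mathbb E_{P_s}\|\nabla\ell_s(w_s;\xi)-\nabla\ell_s(w'_s;\xi)\|^2. \tag{1}$$

Since $\|\pi_a\|\le1$ and $\|\sum_i\pi_{i,s}\|\le1$, both $\varphi_a$ and $F$ are $L$-smooth.

**Remark 2 (Finite datasets).** Disjoint empirical distributions have $u_a=\sqrt{d_a}$, and Theorems 1 and 2 then give the usual $\sqrt N$ dependence. The gain from Definition 1 concerns population losses or shared data.

However, Theorem 1 uses the data only through the factorization. Suppose the coordinates of $\nabla\ell_s(w_s;\cdot)$ lie in a reproducing kernel Hilbert space whose kernel is bounded by $1$. We may then take $\pi_a$ to be $d_a$ times the mean embedding of $P_a$. Theorem 1 holds with $u_a=d_a$ for arbitrary datasets, with $L$ and $\sigma$ measured in the kernel norm.

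## 4 Residual Variance-Reduced Client Sampling

### 4.1 The Estimator

Fix points $w,w'$. Put $g_a=\nabla\varphi_a(w)-\nabla\varphi_a(w')$ and $M=G(w)-G(w')$, so that $g_a=M\pi_a$. We want to estimate $\sum_a g_a$. To estimate $\nabla F(w)$ itself, drop every term involving $w'$.

Loss reports give inner products with every $g_a$. For a direction $v$ and $\delta>0$, smoothness gives

$$\Big|\frac{\varphi_a(w+\delta v)-\varphi_a(w)-\varphi_a(w'+\delta v)+\varphi_a(w')}{\delta}-\langle g_a,v\rangle\Big|\le L\delta\|v\|^2. \tag{2}$$

**Algorithm 1: RVR$(w,w',h)$.** The inputs include a horizon $h\ge1$ and a tolerance $\iota>0$. Set $V=\{0\}$, $\zeta^2=\iota/(216\rho|\mathcal T|^2)$ and $k_0=\lceil\log_2\log_2(2hm)\rceil$. For $k=0,\dots,k_0$:

1. *Score.* Draw four independent standard Gaussian vectors $\omega_l$ in $V^\perp$. Use (2) to estimate each $\langle g_a,\omega_l\rangle$ within $\zeta$. Let $c_a$ be $\zeta$ plus the root mean square of the four estimates.
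2. *Allocate.* Solve
$$\min_{\lambda>0}\sum_a\frac{c_a^2}{\lambda_a}\quad\text{subject to}\quad\sum_s\lambda_{i,s}\le hB_i\ \ \forall i,\qquad\sum_a\lambda_a\le hm. \tag{3}$$
3. *Upload.* Put each task in a set $\mathcal A$ independently with probability $p_a=\min(1,\lambda_a)$. Collect $g_a$ for $a\in\mathcal A$, using as many rounds as the capacities require.
4. *Extend.* If $k<k_0$, enlarge $V$ by the span of the collected vectors.

Finally, apply (2) along an orthonormal basis of $V$. For every task, this gives a vector $z_a\in V$ within $\zeta$ of the projection of $g_a$ onto $V$. With $\mathcal A$ and $p$ from the last stage, return

$$\hat g=\sum_{a\in\mathcal T}z_a+\sum_{a\in\mathcal A}\frac{g_a-z_a}{p_a}. \tag{4}$$

**Theorem 3 (Quadratic variance decay).** *RVR is unbiased for $\sum_a g_a$, and*
$$\mathbb E\Big\|\hat g-\sum_ag_a\Big\|^2\le\frac{108\,\rho^2\|M\|^2}{h^2}+\iota.$$
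*It uses $O((h+\log2m)(k_0+1))$ rounds in expectation and obeys all capacities in every round.*

### 4.2 Comparison with LVR and StaleVR

Program (3) is the allocation problem of [1] over $h$ rounds. The difference is the score. MMFL-LVR uses the level of the loss, while RVR uses its change in directions that earlier uploads do not explain.

Rule (4) has the form of the StaleVR rule. StaleVR projects onto the client's own last update, while RVR projects onto the span of all vectors collected in the call. The exact StaleVR coefficient was computed in [1] from every client's gradient. By (2), loss values suffice for the projections used here.

## 5 Leveraging Stale Information on a Tree

For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{j(t)}$. Both of our methods estimate $\nabla F(w^t)$ by

$$\hat g_t=\hat g_{t^-}+\mathrm{RVR}(w^t,w^{t^-},h_t). \tag{5}$$

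An increment over $2^j$ steps can be $2^j$ times larger than a one-step increment. By Theorem 3, it needs only $2^j$ times as many rounds, and it is requested $2^j$ times less often. Every level of the tree therefore costs about the same.

**MMFL-TreeVR.** Set $T=\lceil8K\rceil$, $J=\lceil\log_2T\rceil$ and $\iota=\varepsilon^2/(50(J+1))$. Compute $\hat g_0$ by RVR at $w^0$ with horizon $100\rho K$. Use (5) with $h_t=30\rho\sqrt J\,2^{j(t)}$, and update

$$w^{t+1}=w^t-\frac{\varepsilon}{2L}\,\frac{\hat g_t}{\|\hat g_t\|},$$

with no move if $\hat g_t=0$. Return a uniformly random iterate among $w^0,\dots,w^{T-1}$.

**MMFL-TreeVRA.** To tolerate errors that persist for $2^j$ steps, the accelerated method pulls each iterate toward its predecessors at every dyadic lag. Let $J\ge1$ be the least integer with $T:=2^J-1\ge8J\sqrt\kappa$. Set

$$W=2\sqrt\kappa,\quad\eta=\frac W{4L},\quad \bar c=\sum_{j<J}2^{-j},\quad h_t=11\rho J\,2^{j(t)},\quad\iota=\frac{\varepsilon}{4\eta T^2}.$$

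An epoch begins with a full pass, which gives $\hat g_0=\nabla F(w^0)$. Put $w^t=y^t=w^0$ for $t\le0$. For $t=1,\dots,T$, compute $w^t$, then $\hat g_t$ from (5), then $y^t$:

$$w^t=\frac{2y^{t-1}-y^{t-2}+W\sum_{j<J}2^{-j}w^{t-2^j}}{1+W\bar c},\qquad 
y^t=\frac{\sum_{j<J}2^{-j}y^{t-2^j}-\eta\hat g_t}{\bar c}. \tag{6}$$

The epoch outputs $\frac1T\sum_{t=1}^Tw^t$, which starts the next epoch. Run $\lceil\log_2(2\Delta/\varepsilon)\rceil$ epochs.

## 6 Optimality and Comparison

Below, $c$ and $C$ are positive absolute constants. Algorithms may be randomized and may query arbitrary points. The dimension of a hard instance may depend on all parameters, including $Q$.

### 6.1 Comparison to All Sampling Methods

**Theorem 4 (The load is necessary).** *Fix the capacities and positive numbers $u_a$ with $\sum_iu_{i,s}^2\le1\le\sum_iu_{i,s}$ for every $s$. Let $\rho$ be their load. Put $K=L\Delta/\varepsilon^2$ in the nonconvex case and $K=\sqrt\kappa$ in the convex case. Suppose that either*

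1. *$K\ge C/\min_au_a$; or*
2. *every client has every model, $u_a=\sqrt\Gamma/N$ for an integer $\Gamma$ dividing $N$, and $K\ge C\sqrt\Gamma$.*

*For every algorithm using at most $c\rho K$ rounds, there is an instance with footprints at most $2u_a$ on which, with probability at least $9/10$,*

- *$\|\nabla F(\hat w)\|\ge7\varepsilon$ in the nonconvex case, where Assumption 1 holds with $\sigma\le\varepsilon K$;*
- *$F(\hat w)-\min F\ge\Delta/8$ in the convex case, where Assumption 2 holds.*

Stopping an algorithm after twice its expected number of rounds extends the bound to expected round counts. Thus Theorem 1 is optimal up to logarithms, and in case 2 this holds for arbitrarily large $N$. In case 1 we have $\rho_0\le\rho\sqrt\kappa$, so Theorem 2 is also optimal up to logarithms.

### 6.2 Comparison to Methods without Loss Reports

Call an algorithm *loss-blind* if a probe returns only the global value $F(w)$. It still receives both the loss and the gradient of each client that it selects.

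**Theorem 5 (Loss reports are necessary).** *Let $S=m=1$, $d_i=1/N$, $K=L\Delta/\varepsilon^2\ge C$ and $\sqrt K\le N\le K$. Consider instances satisfying Assumption 1 with $\sigma\le\varepsilon K$. Every loss-blind algorithm has $\|\nabla F(\hat w)\|\ge10\varepsilon$ with probability at least $1/4$*

1. *on some instance with $\rho\le2$, if it uses at most $cN\sqrt K$ rounds;*
2. *on some instance with $\bar\chi^2\le2$, if it uses at most $c(NK)^{2/3}$ rounds.*

MMFL-TreeVR solves both classes in $\tilde O(K)$ rounds with twelve probes per round. For $N$ of order $K$, the first lower bound is $K^{3/2}$, which is of order $\varepsilon^{-3}$. PAGE [10] achieves this with no overlap assumption. In that regime, a small load gives a loss-blind algorithm no worst-case benefit.

## 7 Conclusion

Up to logarithms, the price of limited capacity in MMFL is the load $\rho$. It can be attained from loss reports without knowing which clients matter, and in general it cannot be attained without them.

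Our results count rounds and gradient uploads. They assume exact local losses and gradients, with one gradient per upload. The probes still cost forward passes and downlink bandwidth. Noisy loss reports and multiple local steps are not covered.

## 8 Supplementary Material

### 8.1 Proof of Theorem 3

The first lemma is the source of the quadratic decay.

**Lemma 6 (Residuals after sampling).** *Fix a subspace $V$ and positive numbers $\lambda_a$. Sample $\mathcal A$ as in Algorithm 1. Let $r'_a$ be the distance from $g_a$ to $V+\operatorname{span}\{g_b:b\in\mathcal A\}$. Then*
$$\mathbb E\sum_a\lambda_a\frac{(r_a')^2}{u_a^2}\le\|M\|^2.$$

*Proof.* Order the tasks. Let $\varrho_a$ be the distance from $g_a$ to $V+\operatorname{span}\{g_b:b\in\mathcal A,\ b<a\}$. Then $r'_a\le\varrho_a$, and $\varrho_a$ is independent of the event $a\in\mathcal A$. If $\lambda_a\ge1$, then $r_a'=0$. Hence, for every $a$,
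$$\lambda_a\mathbb E(r'_a)^2\le\mathbb E[\mathbf 1_{a\in\mathcal A}\,\varrho_a^2].$$

For $a\in\mathcal A$ with $\varrho_a>0$, let $e_a$ be the normalized Gram–Schmidt residual of $g_a$. These vectors are orthonormal, and
$$\varrho_a=\langle e_a,M\pi_a\rangle\le u_a\|M^*e_a\|.$$
Therefore $\sum_{a\in\mathcal A}\varrho_a^2/u_a^2\le\sum\|M^*e_a\|^2\le\|M\|^2$. ∎

**A feasible comparison allocation.** Put
$$q_a=\frac h{2\rho}\Big(u_a+\frac1{|\mathcal T|}\Big),\qquad E_0=\frac{4\rho^2\|M\|^2}{h^2},\qquad\nu=4\zeta^2\sum_a\frac1{q_a}.$$
The vector $q$ is feasible for (3) by Definition 1. Also $\nu\le8\zeta^2\rho|\mathcal T|^2=\iota/27$.

**One stage.** Condition on $V$. Let $r_a=\operatorname{dist}(g_a,V)$ and $\Psi=\sum_ar_a^2/q_a$. Define $\hat r_a^2=\frac14\sum_l\langle g_a,\omega_l\rangle^2$. This is distributed as $r_a^2/4$ times a chi-squared variable with four degrees of freedom. So $\mathbb E\hat r_a^2=r_a^2$, and $\mathbb E[r_a^4/\hat r_a^2]=2r_a^2$ when $r_a>0$.

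The scores satisfy $\max(\zeta,\hat r_a)\le c_a\le\hat r_a+2\zeta$. Consequently,
$$\mathbb E\sum_a\frac{c_a^2}{q_a}\le2\Psi+2\nu,\qquad\mathbb E\sum_a\frac{r_a^4}{c_a^2q_a}\le2\Psi. \tag{7}$$

First-order optimality of $\lambda$ in the direction of $q$, followed by optimality of its value, gives
$$\sum_a\frac{q_ac_a^2}{\lambda_a^2}\le\sum_a\frac{c_a^2}{\lambda_a}\le\sum_a\frac{c_a^2}{q_a}. \tag{8}$$
By Cauchy–Schwarz, (7) and (8),
$$\mathbb E\sum_a\frac{r_a^2}{\lambda_a}\le\Big(\mathbb E\sum_a\frac{r_a^4}{c_a^2q_a}\Big)^{1/2}\Big(\mathbb E\sum_a\frac{q_ac_a^2}{\lambda_a^2}\Big)^{1/2}\le2\Psi+\nu. \tag{9}$$

Since $q_a\ge hu_a/(2\rho)$, Lemma 6, applied conditionally on $\lambda$, gives $\mathbb E\sum_a\lambda_a(r_a')^2/q_a^2\le E_0$. Using $r_a'\le r_a$ and Cauchy–Schwarz again,
$$\mathbb E\sum_a\frac{(r'_a)^2}{q_a}\le\mathbb E\sum_a\frac{r_a'\sqrt{\lambda_a}}{q_a}\cdot\frac{r_a}{\sqrt{\lambda_a}}\le\sqrt{E_0(2\Psi+\nu)}. \tag{10}$$

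**Iterating the stages.** Let $\Psi_k$ be the expectation of $\Psi$ at the start of stage $k$. Put $\bar E=E_0+\nu$ and $x_k=\max\{1,\Psi_k/(3\bar E)\}$. By (10) and Jensen's inequality, $\Psi_{k+1}\le\bar E\sqrt{7x_k}$. Hence $x_{k+1}\le\sqrt{x_k}$.

Initially $r_a\le u_a\|M\|$, so $\Psi_0\le E_0\sum_aq_a\le E_0hm$. Thus $x_{k_0}\le(hm)^{2^{-k_0}}\le2$, and $\Psi_{k_0}\le6\bar E$.

**The output.** The vectors $z_a$ do not depend on the last sample, so (4) is exactly unbiased. Moreover, $1/p_a-1\le1/\lambda_a$ and $\|g_a-z_a\|^2\le r_a^2+\zeta^2\le r_a^2+c_a^2$. By independence and (7)–(9), the variance is at most
$$\mathbb E\sum_a\frac{r_a^2+c_a^2}{\lambda_a}\le4\Psi_{k_0}+3\nu\le27\bar E\le\frac{108\rho^2\|M\|^2}{h^2}+\iota.$$

**The number of rounds.** In one stage, let $X_i$ count the sampled tasks of client $i$. Put $Y=\max\{|\mathcal A|/m,\max_iX_i/B_i\}$. List the tasks client by client and deal them cyclically into $\lceil Y\rceil$ rounds. Each round receives at most $m$ tasks, and at most $B_i$ from client $i$. Running this schedule at both $w$ and $w'$ collects the required $g_a$.

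For $B\ge1$ we have $e^{1/B}-1\le2/B$. Independence and (3) therefore give, conditionally on $\lambda$,
$$\mathbb Ee^{|\mathcal A|/m}\le e^{2h},\qquad\mathbb E(e^{X_i/B_i}-1)\le e^{2\mathbb EX_i/B_i}-1\le2e^{2h}\,\mathbb EX_i.$$
Since $e^Y\le e^{|\mathcal A|/m}+\sum_i(e^{X_i/B_i}-1)$, Jensen's inequality yields
$$\mathbb EY\le2h+\log(1+2hm)=O(h+\log2m).$$

Scoring uses $10S$ probes, which fit in one round. The space $V$ has an orthonormal basis in which each vector belongs to a single model, and each basis vector needs two further probes. At $2m$ probes per round, these take no more rounds than the uploads did. Summing over the $k_0+1$ stages completes the proof. ∎

### 8.2 Proof of Theorem 1

Let $e_t=\hat g_t-\nabla F(w^t)$. By (5), it is the sum of the root error and at most $J$ further RVR errors. Each has conditional mean zero when it is created, so their second moments add.

The root contributes at most $0.0108\,\varepsilon^2+\iota$. A call at level $j$ has $\|M\|\le L\|w^t-w^{t^-}\|\le2^j\varepsilon/2$, so it contributes at most $0.03\,\varepsilon^2/J+\iota$. Hence
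$$\mathbb E\|e_t\|^2\le(0.0108+0.03+0.02)\,\varepsilon^2\le\varepsilon^2/16.$$

With $\eta=\varepsilon/(2L)$, smoothness gives
$$F(w^{t+1})\le F(w^t)-\eta\|\nabla F(w^t)\|+2\eta\|e_t\|+L\eta^2/2.$$
Summing over $t$,
$$\mathbb E\|\nabla F(\hat w)\|\le\frac\Delta{\eta T}+\frac\varepsilon2+\frac\varepsilon4\le\varepsilon.$$

Finally, $\sum_{1\le t<T}2^{j(t)}\le TJ$. The horizons therefore sum to $O(\rho KJ^{3/2})$ over $T$ calls, and Theorem 3 gives the round bound. ∎

### 8.3 Proof of Theorem 2

Iteration (6) controls differences at every time and every dyadic lag, but with weight $2^{-j}$. The next lemma converts this into unweighted control of the tree's increments.

**Lemma 7 (Dyadic increments).** *Let $(X_t)$ be a sequence in a Hilbert space with $X_t=X_0$ for $t\le0$, and let $T=2^J-1$. Then*
$$\sum_{t=1}^T\|X_t-X_{t^-}\|^2\le J^2\mathcal E,\qquad\text{where }\ \mathcal E=\sum_{k<J}2^{-k}\sum_{t=1}^T\|X_t-X_{t-2^k}\|^2.$$

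*Proof.* Let $\bar X_k(t)$ be the average of $X$ over $(t-2^k,t]$, and put $A_k(t)=\bar X_k(t)-\bar X_k(t-2^k)$. Then $\bar X_k(t)-\bar X_{k+1}(t)=A_k(t)/2$. For $j=j(t)$, telescoping gives
$$X_t-X_{t^-}=A_j(t)+\frac12\sum_{k<j}\big(A_k(t)-A_k(t^-)\big).$$
The absolute coefficients sum to $j+1\le J$, so
$$\|X_t-X_{t^-}\|^2\le J\sum_{k\le j}\big(\|A_k(t)\|^2+\|A_k(t^-)\|^2\big).$$
By Jensen's inequality, $\|A_k(t)\|^2\le2^{-k}\sum_{\tau\in(t-2^k,t]}\|X_\tau-X_{\tau-2^k}\|^2$.

For a fixed level $j$, the points $t$ and $t^-$ are distinct multiples of $2^j$. Their windows of length $2^k\le2^j$ are disjoint. Each of the $J$ levels therefore contributes at most $J\mathcal E$. ∎

**Notation.** Fix an epoch and its starting point. Let $w^*$ minimize $F$, and put
$$g_t=\nabla F(w^t),\qquad\delta_t=F(w^t)-F(w^*),\qquad\tilde y^t=2y^{t-1}-y^{t-2}.$$
Write $D_F(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle$. With sums over $1\le t\le T$ and $0\le j<J$, define
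$$\mathcal D=\sum_{t,j}2^{-j}D_F(w^{t-2^j},w^t),\qquad\mathcal Y=\sum_{t,j}2^{-j}\|y^t-y^{t-2^j}\|^2.$$

Convexity and smoothness of the sample losses imply
$$\|\nabla F(x)-\nabla F(x')\|^2\le\|G(x)-G(x')\|^2\le2L\,D_F(x,x'). \tag{11}$$
All iterates have finite second moments, by Theorem 3 and induction.

**The query sequence.** By (6), $\tilde y^t-w^t=W\sum_j2^{-j}(w^t-w^{t-2^j})$. Also $\delta_t\le\langle g_t,w^t-w^*\rangle$, and
$$\langle g_t,w^t-w^{t-2^j}\rangle=\delta_t-\delta_{t-2^j}+D_F(w^{t-2^j},w^t).$$
The sum $\sum_t(\delta_t-\delta_{t-2^j})$ is at least $-2^j\delta_0$, and it equals $\delta_T-\delta_0$ for $j=0$. Therefore
$$\sum_t\delta_t+W\delta_T+W\mathcal D\le WJ\delta_0+\sum_t\langle g_t,\tilde y^t-w^*\rangle. \tag{12}$$

With $e_t=\hat g_t-g_t$, we split
$$\langle g_t,\tilde y^t-w^*\rangle=\langle\hat g_t,y^t-w^*\rangle+\langle g_t,\tilde y^t-y^t\rangle-\langle e_t,y^t-w^*\rangle.$$

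**The first term.** By (6), $\eta\hat g_t=\sum_j2^{-j}(y^{t-2^j}-y^t)$. Use
$$2\langle y^{t-2^j}-y^t,y^t-w^*\rangle=\|y^{t-2^j}-w^*\|^2-\|y^t-w^*\|^2-\|y^t-y^{t-2^j}\|^2$$
and telescope for each $j$. This gives
$$\sum_t\langle\hat g_t,y^t-w^*\rangle\le\frac{J\|w^0-w^*\|^2-\mathcal Y}{2\eta}. \tag{13}$$

**The second term.** Put $v_t=y^t-y^{t-1}$, so that $v_0=0$ and $\tilde y^t-y^t=v_{t-1}-v_t$. Summation by parts, Young's inequality and (11) give
$$\sum_t\langle g_t,\tilde y^t-y^t\rangle=\sum_{t<T}\langle g_{t+1}-g_t,v_t\rangle-\langle g_T,v_T\rangle\le\frac{\mathcal Y}{4\eta}+2L\eta(\mathcal D+\delta_T). \tag{14}$$

**The noise term.** Let $\epsilon_t$ be the error of the RVR call at time $t$. Then $e_t=\sum_j\epsilon_{t_j}$, where $j$ ranges over the nonzero binary digits of $t$ and $t_j=2^j\lfloor t/2^j\rfloor$.

Since $t-2^j<t_j$, the point $y^{t-2^j}$ is determined before the call at $t_j$. Hence
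$$\mathbb E\langle\epsilon_{t_j},y^t-w^*\rangle=\mathbb E\langle\epsilon_{t_j},y^t-y^{t-2^j}\rangle.$$
The inner product on the right has absolute value at most
$$\frac{2^{-j}}{4\eta}\|y^t-y^{t-2^j}\|^2+\eta\,2^j\|\epsilon_{t_j}\|^2.$$
Each error at level $j$ is used at most $2^j$ times. By Theorem 3, Lemma 7 and (11),
$$\sum_t4^{j(t)}\mathbb E\|\epsilon_t\|^2\le\frac1{J^2}\sum_t\mathbb E\|G(w^t)-G(w^{t^-})\|^2+T^3\iota\le2L\,\mathbb E\mathcal D+T^3\iota.$$
It follows that
$$-\mathbb E\sum_t\langle e_t,y^t-w^*\rangle\le\frac{\mathbb E\mathcal Y}{4\eta}+2L\eta\,\mathbb E\mathcal D+\eta T^3\iota. \tag{15}$$

**Combining the bounds.** Insert (13)–(15) into (12). The $\mathcal Y$ terms cancel. Since $4L\eta=W$, the left side absorbs the $\mathcal D$ and $\delta_T$ terms. Using $\|w^0-w^*\|^2\le2\delta_0/\mu$,
$$\frac1T\sum_t\mathbb E\delta_t\le\frac{4J\sqrt\kappa}T\,\delta_0+\eta T^2\iota\le\frac{\delta_0}2+\frac\varepsilon4.$$
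By convexity, this bounds the expected gap of the epoch's output. After the stated number of epochs, the expected gap is at most $\varepsilon$.

We have $J=O(\log\kappa)$ and $T=O(\sqrt\kappa\log\kappa)$. The horizons in one epoch sum to $O(\rho J^2T)$, so Theorem 3 gives the round bound. ∎

### 8.4 Chains That Loss Reports Cannot Shorten

A chain of length $n$ is a function of $x=(x_1,\dots,x_n)\in(\mathbb R^D)^n$. It depends on independent, uniformly random unit vectors $v_1,\dots,v_n\in\mathbb R^D$. Put $\theta=n^{-3/2}/100$. We say that $x$ *hits* $v_k$ if $|\langle v_k,x_k\rangle|>\theta\|x_k\|$. This notion is invariant under scaling of $x$.

**The nonconvex chain.** Let $b(z)=\sqrt{1+\|z\|^2}$. Let $\gamma(z)$ be a fixed smooth nonincreasing function of $\|z\|$, equal to $1$ for $\|z\|\le1/4$ and to $0$ for $\|z\|\ge1/2$. Define the links and the chain by
$$\psi_k(x)=\gamma(x_{k-1}-v_{k-1})\big(b(x_k-v_k)-b(x_k)-1\big),\qquad H(x)=\sum_kb(x_k)+\sum_k\psi_k(x).$$
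For $k=1$, the factor $\gamma$ is replaced by $1$.

**Lemma 8.** *There is an absolute constant $C_1\ge1$ such that:*

1. *$H$ is $C_1$-smooth, and $\sum_k\|\nabla\psi_k(x)-\nabla\psi_k(x')\|^2\le C_1^2\|x-x'\|^2$.*
2. *If $x$ does not hit $v_{k-1}$, then $\psi_k$ vanishes near $x$.*
3. *$H(0)-\inf H\le2n$ and $\|\nabla H(0)\|=\|\nabla\psi_1(0)\|\le1$.*
4. *If $x$ does not hit $v_n$, then $\|\nabla H(x)\|\ge1/5$.*

*Proof.* The second factor of $\psi_k$ lies in $[-2,0]$. Both factors have gradients and Hessians bounded independently of $D$, and each block occurs in at most two links. This proves 1.

If $\|x_k-v_k\|\le1/2$, then $\langle v_k,x_k\rangle\ge1/2$ and $\|x_k\|\le3/2$, so $x$ hits $v_k$. This proves 2. Claim 3 follows from 2 and the bounds $H(0)\le n$ and $H\ge-n$.

For 4, take the first $k$ with $\|x_k-v_k\|>1/4$. Up to an additive constant, the terms depending on $x_k$ sum to $b(x_k-v_k)$ plus a nonpositive multiple of $\gamma(x_k-v_k)$. Both gradients point away from $v_k$, and the first has norm at least $1/\sqrt{17}$. ∎

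**The convex chain.** Define
$$\bar H(x)=\max\Big\{3\|x\|-3,\ \max_k\big(\langle v_k,x_k\rangle-10k\theta\big)\Big\},\qquad H(x)=\min_{x'}\Big\{\bar H(x')+\frac3{2\theta}\|x-x'\|^2\Big\}.$$

**Lemma 9.** *This $H$ is convex and $300n^{3/2}$-smooth. If $x$ hits none of $v_k,\dots,v_n$, then $\nabla H(x)$ is determined by $x,v_1,\dots,v_k$. The function $H(x)+\|x\|^2/(2\sqrt n)$ has optimality gap at most $1/\sqrt n$ at $0$. Its gap is at least $1/(4\sqrt n)$ at every point that does not hit $v_n$.*

*Proof.* The function $\bar H$ is convex and $3$-Lipschitz. Its Moreau envelope $H$ is therefore convex and $(3/\theta)$-smooth. The minimizing $x'$ lies within $\theta$ of $x$, and $\bar H-1.5\,\theta\le H\le\bar H$.

Suppose $x$ hits none of $v_k,\dots,v_n$, and let $\|x'-x\|\le2\theta$. If $\|x\|>2$, the term $3\|x'\|-3$ dominates all linear pieces. Otherwise $|\langle v_l,x'_l\rangle|\le4\theta$ for $l\ge k$, so piece $k$ dominates all later pieces. In both cases, deleting the later pieces leaves $H$ unchanged near $x$.

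We have $\bar H(x)\ge-\|x\|/\sqrt n-10n\theta$. The regularized minimum is thus at least $-1/\sqrt n$, while $H(0)\le0$. At $x=-(v_1,\dots,v_n)/(2\sqrt n)$, the regularized value is at most $-3/(8\sqrt n)$.

If $x$ does not hit $v_n$, use piece $n$ when $\|x\|\le1$ and the norm term otherwise. This gives $H(x)\ge-12.5\,n\theta=-1/(8\sqrt n)$. ∎

**Revealing hidden vectors.** Our instances consist of independent scaled chains on disjoint coordinates. Each $\varphi_a$ is a known function plus multiples of whole chains, or of individual links $\psi_k$. A task *holds* link $k$ if its loss contains that link or the whole chain.

We declare $v_k$ *revealed* at the end of the first round in which a holder of link $k$ uploads and $v_{k-1}$ was already revealed. By convention, $v_0$ is revealed at the start.

**Lemma 10.** *Fix a bound $Z$ on the number of queries, counting probes, uploads and the output. If $D$ is large enough, then with probability at least $0.99$ no query hits an unrevealed vector.*

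*Proof.* Values of the chains and links depend on $v_k$ only through $\langle v_k,x_k\rangle$, because they are unchanged when $v_k$ is rotated about $x_k$. As long as no unrevealed vector has been hit, Lemmas 8 and 9 show that gradients returned before the round that reveals $v_k$ can be computed without $v_k$. In that round itself, all queries are fixed before its gradients arrive.

Condition on the algorithm's random seed, the holders, and all hidden vectors except $v=v_k$. Suppose the first query that hits an unrevealed vector hits $v$. Up to and including that query, the run agrees with a procedure that learns only the inner products of $v$ with its earlier queries.

For such a procedure, orthonormalize the relevant query blocks in order and pad them to $e_1,\dots,e_Z$. Given the first $j$ inner products, the remaining component of $v$ is uniform on a sphere in the orthogonal complement of $e_1,\dots,e_j$. By induction,
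$$\mathbb E\langle v,e_{j+1}\rangle^2=\frac{1-j/D}{D-j}=\frac1D.$$
A hit requires $\sum_j\langle v,e_j\rangle^2>\theta^2$, which has probability at most $Z/(D\theta^2)$. A union bound over the hidden vectors finishes the proof. ∎

The next two proofs use random instances. In each case, averaging gives a fixed instance with the stated failure probability. We set $c_1=10^{-4}/C_1$.

### 8.5 Proof of Theorem 4

**Choosing groups.** We choose disjoint groups $\mathcal C$ of tasks, each within one model. Write $u(\mathcal C)=\sum_{a\in\mathcal C}u_a$ and $\alpha_{\mathcal C}=\min\{1,u(\mathcal C)\}$.

- If $\rho=1$, take one group containing all tasks of one model.
- If $\rho>1$ in case 1, take singletons. Use all tasks if the server term attains $\rho$, and otherwise the tasks of a client attaining $\rho$.
- If $\rho>1$ in case 2, split the tasks of each model into $\Gamma$ equal groups.

Within each model, $\sum_{\mathcal C}\alpha_{\mathcal C}^2\le1$. Also $\alpha_{\mathcal C}K\ge C$ for every group. Give group $\mathcal C$ a chain of length
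$$n_{\mathcal C}=\lfloor c_1\alpha_{\mathcal C}K\rfloor\ge c_1\alpha_{\mathcal C}K/2$$
and the weight $\vartheta_{\mathcal C}=n_{\mathcal C}/\sum_{\mathcal C'}n_{\mathcal C'}$.

**The data.** Each model has one data point $\xi_{\mathcal C}$ of mass $\alpha_{\mathcal C}^2/2$ for each of its groups. A point $\xi_0$ carries the remaining mass. Set
$$\pi_a(\xi_{\mathcal C})=\frac{u_a\mathbf 1_{a\in\mathcal C}}{u(\mathcal C)},\qquad\pi_{i,s}(\xi_0)=\frac{u_{i,s}}{\sum_ju_{j,s}}.$$
These shares define the weights and distributions through $d_aP_a=\pi_aP_s$. The squared footprints are at most $u_a^2/2+u_a^2$.

Let $H_{\mathcal C}(x)=A_{\mathcal C}H(x/R_{\mathcal C})$ on the group's own coordinates, with scales chosen below. Set $\ell(\cdot;\xi_{\mathcal C})=2H_{\mathcal C}/\alpha_{\mathcal C}^2$ and $\ell(\cdot;\xi_0)=0$. In the convex case, add $\mu\|w_s\|^2/2$ to every sample loss. Apart from this quadratic term, $F=\sum_{\mathcal C}H_{\mathcal C}$.

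**Many chains remain unfinished.** Take $c\le c_1/4$. Revealing a whole chain requires $n_{\mathcal C}$ rounds and $n_{\mathcal C}$ uploads from its group. If $\rho=1$, there are too few rounds for the single chain. Otherwise, the capacities allow the groups at most
$$cK\sum_{\mathcal C}\alpha_{\mathcal C}\le\tfrac12\sum_{\mathcal C}n_{\mathcal C}$$
uploads in total.

In either case, the unfinished chains have total weight at least $1/2$. By Lemma 10, with probability at least $0.99$ the output hits none of their last vectors.

**Nonconvex scaling.** Choose
$$A_{\mathcal C}/R_{\mathcal C}=50\varepsilon\sqrt{\vartheta_{\mathcal C}},\qquad C_1A_{\mathcal C}/R_{\mathcal C}^2=\alpha_{\mathcal C}L/2.$$
Each $H_{\mathcal C}$ is $(\alpha_{\mathcal C}L/2)$-smooth. The chains use disjoint coordinates, so mean-square smoothness holds with constant $L$. For large $C$, Lemma 8 gives
$$F(0)-\inf F\le\sum_{\mathcal C}2n_{\mathcal C}A_{\mathcal C}\le\frac{10^4C_1c_1K\varepsilon^2}L=\Delta,\qquad\|G(0)\|^2\le\sum_{\mathcal C}\frac{5000\,\varepsilon^2\vartheta_{\mathcal C}}{\alpha_{\mathcal C}^2}\le\varepsilon^2K^2.$$
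Each unfinished chain contributes at least $100\varepsilon^2\vartheta_{\mathcal C}$ to $\|\nabla F(\hat w)\|^2$. Hence $\|\nabla F(\hat w)\|\ge\sqrt{50}\,\varepsilon>7\varepsilon$.

**Convex scaling.** Choose
$$A_{\mathcal C}=\vartheta_{\mathcal C}\Delta\sqrt{n_{\mathcal C}},\qquad A_{\mathcal C}/R_{\mathcal C}^2=\mu\sqrt{n_{\mathcal C}}.$$
Every sample loss is convex, with smoothness at most
$$600\,n_{\mathcal C}^2\mu/\alpha_{\mathcal C}^2+\mu\le600c_1^2L+\mu\le L.$$
On the coordinates of $\mathcal C$, the objective is a scaled copy of the regularized function in Lemma 9. Its initial gap is at most $\vartheta_{\mathcal C}\Delta$. If the chain is unfinished, its final gap is at least $\vartheta_{\mathcal C}\Delta/4$. Summing over the groups proves the claim. ∎

### 8.6 Proof of Theorem 5

**The instance.** Put $\delta=1/K$ in case 1 and $\delta=(NK)^{-2/3}$ in case 2. In both cases, $K^{-4/3}\le\delta\le1/K\le1/N$. Let $n=\lfloor c_1K\sqrt\delta\rfloor$. For large $C$, we have $1\le n\le N/2$.

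Choose distinct clients $i_1,\dots,i_n$ uniformly at random. Client $i_k$ puts probability $N\delta$ on a private data point $\xi_k$. All remaining probability, for every client, is on a common point $\xi_0$. Since $\xi_0$ has pooled mass at least $1/2$,
$$u_i^2\le2/N^2+\delta\,\mathbf 1_{i\in\{i_1,\dots,i_n\}}.$$
In case 1, this gives $\rho\le\sqrt2+n\sqrt\delta\le2$. In case 2, it gives $1+\bar\chi^2=N\sum_iu_i^2\le2+Nn\delta\le3$.

Using the nonconvex chain, set
$$\ell(x;\xi_0)=A\sum_lb(x_l/R),\qquad\ell(x;\xi_k)=\ell(x;\xi_0)+\frac A\delta\,\psi_k(x/R),$$
where $A/R=50\varepsilon$ and $A/R^2=L\sqrt\delta/(2C_1)$. Then $F(x)=AH(x/R)$, which does not depend on the holders $i_k$.

By Lemma 8, the mean-square smoothness constant is at most $(A/R^2)(1+C_1/\sqrt\delta)\le L$. The initial gap is at most $2nA\le\Delta$. Finally, $\|G(0)\|\le50\varepsilon/\sqrt\delta\le\varepsilon K$ for large $C$.

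**Searching for the holders.** Consider a modified run in which the selected client's answers omit every link after the first unrevealed one. Answers about $F$ are unchanged. On the event of Lemma 10, this run agrees with the true run. After the algorithm stops, continue the modified run by selecting clients cyclically.

Let $\tau_k$ be the number of rounds between the reveals of $v_{k-1}$ and $v_k$ in this run. Condition on the seed, the hidden vectors and $i_1,\dots,i_{k-1}$. The clients selected after $v_{k-1}$ is revealed then follow a fixed sequence until $i_k$ is found. Since $i_k$ is uniform over at least $N/2$ clients,
$$\Pr(\tau_k>N/4)\ge1/2.$$

Let $X$ count the indices with $\tau_k>N/4$. Then $X\le n$ and $\mathbb EX\ge n/2$, so $\Pr(X\ge n/4)\ge1/3$. On that event, $v_n$ is still unrevealed after $nN/16$ rounds.

Thus, with probability at least $1/3-0.01>1/4$, an algorithm using at most $nN/16$ rounds outputs a point that does not hit $v_n$. By Lemma 8, the gradient norm there is at least $A/(5R)=10\varepsilon$. The quantity $nN$ is of order $N\sqrt K$ in case 1 and of order $(NK)^{2/3}$ in case 2. ∎
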